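\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE \bf A Short Price-Based Proof of the Cluster Stability Theorem for Device-to-device Content Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cellular users who save energy by downloading files from a base station and multicasting them to one another over device-to-device (D2D) links. For users located in symmetric clusters and having enough battery energy, Aditya, Shrivastava and Kasbekar gave three conditions on the link energies under which the partition into clusters is $\mathbb{D}_c$-stable. We give a short, self-contained proof of their theorem. We assign a price to each request, so that serving every cluster separately costs exactly the sum of the prices, and check that no delivery costs less than the prices of the users it serves. Like the original proof, ours assumes that a multicast which leaves a cluster costs its sender and receivers at least the cheapest inter-cluster energies. This assumption is not listed in the original statement. It holds when the D2D transmit and receive powers are constants, and a three-user example shows that it cannot be omitted. Under the same hypotheses, the prices also give explicit payoffs on which no coalition can improve.
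\end{abstract}

\section{Introduction}
\label{sec:intro}
When several nearby users want the same file, one of them can fetch it from the base station (BS) and multicast it to the others over device-to-device (D2D) links. This saves energy if the D2D links are cheap, but it may waste energy if the users are far apart. One therefore expects users who are located in well-separated clusters to cooperate within their own clusters only.

Aditya, Shrivastava and Kasbekar~\cite{ASK} made this precise using the notion of $\mathbb{D}_c$-stability~\cite{AR}. Their main result \cite[Theorem~4]{ASK} concerns symmetric clusters of users with ample batteries. It states that, under three conditions on the link energies, any collection of coalitions does at least as well by regrouping its members according to their clusters.

In this paper, we prove that result by dividing the bill. For example, suppose that three users of one cluster want a file. Charge the first for the download, the second for the multicast and its own reception, and the third for its own reception only. These charges pay exactly for serving the three users. We show that, if every cluster is priced in this way, then no delivery costs less than the charges of the users it serves. Since charges add up in the same way however the users are grouped, stability follows. The results are divided into two parts:
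\begin{itemize}
\item In the first part, we prove the theorem (Theorem~\ref{thm:main}) from a single inequality (Lemma~\ref{lem:price}). The proof applies whether or not files may be split among relays. It also yields explicit stable payoffs and, for one cluster, the non-emptiness of the core proved in \cite[Theorem~1]{ASK}.
\item In the second part, we examine a lower bound on the energy of inter-cluster multicasts, stated as (A2) below. The proof in~\cite{ASK} uses this bound without listing it as a hypothesis, and our proof uses it too. We show that the theorem is false if the bound is simply omitted. We also show that a weaker, link-by-link bound suffices if one of the three conditions is tightened.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. The whole proof is in Section~\ref{sec:stability}. Section~\ref{sec:crossing} deals with (A2), and Section~\ref{sec:conclusions} concludes.

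\section{Related Work}
\label{sec:related}
$\mathbb{D}_c$-stability was introduced by Apt and Radzik, who characterized it by two families of inequalities \cite[Theorem~3.1]{AR}. One family concerns coalitions inside a block of the partition, and the other concerns coalitions that meet several blocks. The only earlier proof of the cluster theorem that we know, the one in~\cite{ASK}, verifies both families. For the first, it computes the optimal cost within a cluster and proves that the game on a cluster is convex, in five cases, two of which have sub-cases. For the second, it estimates the cost of a mixed coalition in four further sub-cases, according to the number and location of its requesters. Yadav \emph{et al.}~\cite{Yadav} study the core and $\mathbb{D}_c$-stability in a different multicast game, which has no relays, and give an explicit core payoff for its symmetric case.

Certifying stability by a vector of prices is a classical idea. Our prices are marginal costs in the manner of Shapley~\cite{Shapley}: they are the successive differences of the single-cluster cost formula in \cite[Lemma~1]{ASK}. Cores of games with a coalition structure are due to Aumann and Dr\`eze~\cite{AD}. Our contribution is the observation that these prices bound from below the cost of \emph{every} delivery, inside a cluster or across clusters, and that this can be checked directly. The characterization, the convexity argument and the computation of optimal costs then become unnecessary. No result of the cited papers is used in our proofs.

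\section{Network Model}
\label{sec:model}
We use the model of~\cite{ASK}, writing energies per bit (power divided by rate). Let $\mathcal{N}$ be a finite set of users, each of whom requests at most one file. File $m$ has $X_m$ bits. For a coalition $S\subseteq\mathcal{N}$, let $S_m$ be the set of its members who request file $m$.

For each $m$ with $S_m\neq\emptyset$, the coalition chooses fractions $\alpha_{i,m}\geq0$, $i\in S$, with $\sum_{i\in S}\alpha_{i,m}=1$. User $i$ downloads its fraction from the BS and multicasts it to $S_m\setminus\{i\}$, if this set is non-empty, at the lowest of its link rates to those users. The fractions are real in Model~A and belong to $\{0,1\}$ in Model~B. The energy that user $i$ spends on downloading and transmitting must not exceed a budget $B_i$.

For $i\in G\subseteq\mathcal{N}$, let $e(i,G)$ be the total energy per bit that the users spend when $i$ downloads data and multicasts it to $G\setminus\{i\}$. The energy spent by $S$, which is the sum of the terms (2), (3) and (5) of~\cite{ASK}, is
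\begin{equation}
\label{eq:energy}
\sum_{m:\,S_m\neq\emptyset}X_m\sum_{i\in S}\alpha_{i,m}\,e(i,S_m\cup\{i\}).
\end{equation}
Let $E(S)$ be the minimum of \eqref{eq:energy} over the feasible fractions, or $+\infty$ if there are none. The value of $S$ is
\begin{equation}
\label{eq:value}
v(S)=\sum_{j\in S}U_j-aE(S),
\end{equation}
where $a>0$ is a constant and $U_j$ is the valuation of user $j$ for its requested file, or $0$ if it requests none.

The users are partitioned into symmetric clusters $\mathbf{P}=\{P_1,\ldots,P_n\}$. Each user of $P_k$ spends $s_k$ per bit on a download. A multicast within $P_k$ costs $t_k$ per bit at the sender and $r_k$ per bit at each receiver. These numbers are non-negative. Let $s_{\min}=\min_k s_k$ and $s_{\max}=\max_k s_k$. Let $\tau$ and $\rho$ be, respectively, the smallest transmit and receive energies per bit over all links joining different clusters. If $n=1$, all requirements involving $\tau$ or $\rho$ are void.

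We make two assumptions.
\begin{itemize}
\item[(A1)] If $i\in P_k$ requests file $m$, then $B_i\geq X_m(s_k+t_k)$.
\item[(A2)] In a multicast to $g$ receivers, at least one of which is outside the sender's cluster, the sender and the receivers together spend at least $\tau+g\rho$ per bit.
\end{itemize}
Both are used in~\cite{ASK}. The budgets there are taken to be sufficiently large, which gives (A1). In the proof of \cite[Lemma~3]{ASK} (see the first inequality in Cases 1b and 2a), the sender's term in such a multicast is bounded below by a minimum inter-cluster transmit energy, and each receiver's term by a minimum inter-cluster receive energy. These bounds give (A2).

Thus, for $i\in G$, we have:
\begin{subequations}
\label{eq:e}
\begin{align}
e(i,G)&=s_k && \text{if } G=\{i\}\subseteq P_k, \label{eq:e1}\\
e(i,G)&=s_k+t_k+(|G|-1)r_k && \text{if } \{i\}\subsetneq G\subseteq P_k, \label{eq:e2}\\
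e(i,G)&\geq s_{\min}+\tau+(|G|-1)\rho && \text{otherwise.} \label{eq:e3}
\end{align}
\end{subequations}

\section{Coalition Formation}
\label{sec:stability}

\subsection{Mathematical Preliminaries}
A \emph{collection} is a family of pairwise disjoint coalitions. For a vector $x$ indexed by users, we write $x(S)=\sum_{j\in S}x_j$.

\begin{definition}[\cite{AR}]
The partition $\mathbf{P}$ is \emph{$\mathbb{D}_c$-stable} if every collection $\mathbf{S}$, with union $W$, satisfies
\begin{equation}
\label{eq:Dc}
\sum_{k=1}^n v(W\cap P_k)\geq\sum_{S\in\mathbf{S}}v(S).
\end{equation}
\end{definition}

By \eqref{eq:value}, the valuations cancel in \eqref{eq:Dc}. So \eqref{eq:Dc} is equivalent to
\begin{equation}
\label{eq:goal}
\sum_{k=1}^n E(W\cap P_k)\leq\sum_{S\in\mathbf{S}}E(S).
\end{equation}

\subsection{$\mathbb{D}_c$-Stability of the Clusters}

\begin{theorem}
\label{thm:main}
Consider Model A or Model B with symmetric clusters, and assume (A1) and (A2). Then $\mathbf{P}$ is $\mathbb{D}_c$-stable if:
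\begin{enumerate}
\item $q\,s_{\max}\leq s_{\min}+\tau+(q-1)\rho$ for $q=2,\ldots,n$,
\item $t_k+r_k\leq\rho$ for every $k$,
\item $t_k+r_k\leq s_k$ for every $k$.
\end{enumerate}
\end{theorem}

Conditions 1) and 2) are exactly those of \cite[Theorem~4]{ASK}, where $s_{\max}$, $s_{\min}$, $\tau$, $\rho$ and $\max_k(t_k+r_k)$ are denoted by $E^s_{max,\mathcal{N}}$, $E^s_{min,\mathcal{N}}$, $E^t_{min,\mathcal{N}}$, $E^r_{min,\mathcal{N}}$ and $E^{D2D}_{max}$. Condition 3) is weaker than the requirement $s_{\min}>\max_k(t_k+r_k)$ made there. Condition 1) says that $q$ separate downloads cost no more than one download shared across clusters by $q$ users. Conditions 2) and 3) say that a local transfer costs no more than an inter-cluster reception or a download.

We now define the prices. Fix a set $W\subseteq\mathcal{N}$ and a file $m$. In each cluster $P_k$, list the users of $W_m\cap P_k$ in any order, and call the first one, if any, the \emph{head}. For $j\in P_k$, let
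\begin{equation}
\label{eq:prices}
p^m_j=\begin{cases}
s_k & \text{if $j$ is the head},\\
t_k+r_k & \text{if $j$ is second in the list},\\
r_k & \text{if $j$ is later in the list},\\
0 & \text{if $j$ is not in the list}.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:price}
Under the hypotheses of Theorem~\ref{thm:main}, $p^m(G)\leq e(i,G)$ whenever $i\in G\subseteq\mathcal{N}$.
\end{lemma}
\begin{IEEEproof}
By Condition 3), every price in $P_k$ is at most $s_k$. In view of \eqref{eq:e1}, this settles the case $G=\{i\}$.

Suppose $\{i\}\subsetneq G\subseteq P_k$. The only prices in $P_k$ that can exceed $r_k$ are those of the head and the second user, and they do so by $s_k-r_k\geq0$ and $t_k\geq0$. Hence, by \eqref{eq:e2},
\[
p^m(G)\leq |G|r_k+(s_k-r_k)+t_k=e(i,G).
\]

Otherwise $G$ meets at least two clusters, and it contains at most $n$ heads. So we can choose $q$ members of $G$, with $2\leq q\leq n$, that include all its heads. Each chosen member has price at most $s_{\max}$. Each remaining member has price at most $\rho$, by Condition 2). By Condition 1) and \eqref{eq:e3},
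\begin{align*}
p^m(G)&\leq q\,s_{\max}+(|G|-q)\rho\\
&\leq s_{\min}+\tau+(|G|-1)\rho\leq e(i,G).
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the union of a collection $\mathbf{S}$. Form the prices \eqref{eq:prices} for $W$, and let $\pi=\sum_m X_m p^m$.

For $S\subseteq W$ and $i\in S$, Lemma~\ref{lem:price} gives
\[
e(i,S_m\cup\{i\})\geq p^m(S_m\cup\{i\})=p^m(S).
\]
The fractions of each requested file sum to one, so \eqref{eq:energy} gives
\begin{equation}
\label{eq:lower}
E(S)\geq\pi(S)\quad\text{for all } S\subseteq W.
\end{equation}

In the coalition $W\cap P_k$, let the head for each file download the whole file and multicast it to the rest of its list. This is feasible in both models by (A1), since a user is a head for at most one file. By \eqref{eq:e1} and \eqref{eq:e2}, the energy per bit of each file is exactly the sum of the prices on its list. Thus
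\begin{equation}
\label{eq:upper}
E(W\cap P_k)\leq\pi(W\cap P_k).
\end{equation}

Adding these inequalities, we get
\[
\sum_{k=1}^nE(W\cap P_k)\leq\pi(W)=\sum_{S\in\mathbf{S}}\pi(S)\leq\sum_{S\in\mathbf{S}}E(S),
\]
which is \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Stable Payoffs}
The prices also tell the users how to share their costs.

\begin{corollary}
\label{cor:core}
Under the hypotheses of Theorem~\ref{thm:main}, form $\pi$ with $W=\mathcal{N}$ and let $x_j=U_j-a\pi_j$. Then $x(P_k)=v(P_k)$ for every $k$, and $x(S)\geq v(S)$ for every $S\subseteq\mathcal{N}$.
\end{corollary}
\begin{IEEEproof}
The inequality is \eqref{eq:lower}. The equality follows from \eqref{eq:lower} and \eqref{eq:upper}.
\end{IEEEproof}

In other words, $x$ lies in the core of the game with coalition structure $\mathbf{P}$~\cite{AD}. For $n=1$, only (A1) and Condition 3) are needed, and $x$ lies in the ordinary core. This recovers \cite[Theorem~1]{ASK}.

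\section{The Cost of Inter-cluster Multicasts}
\label{sec:crossing}
Assumption (A2) holds if the D2D transmit power and the D2D receive power are constants, as in \cite[Table~I]{ASK}. Indeed, a multicast that leaves a cluster is no faster than an inter-cluster link that it uses, so its sender and each receiver spend at least what they would at the ends of that link. It also holds if these powers depend only on the rate and no inter-cluster link is faster than an intra-cluster link, because the multicast then runs at exactly the rate of an inter-cluster link.

However, the symmetry hypotheses of~\cite{ASK} prescribe the powers on a link only at that link's own rate, and they do not imply (A2). The next example shows that \cite[Theorem~4]{ASK} fails if it is read with no such assumption.

\begin{example}
Let $P_1=\{1,2\}$ and $P_2=\{3\}$. All three users have large budgets and request the same file of unit size, and $s_1=s_2=13$. The D2D rate is $2$ within a cluster and $1$ between clusters. The transmit power is always $8$. At every rate, the receive power is $2$ on intra-cluster links and $6$ on inter-cluster links. Then $t_k=4$, $r_k=1$, $\tau=8$ and $\rho=6$. The three conditions hold strictly, also in the form given in~\cite{ASK}, since $26<27$, $5<6$ and $5<13$.

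We have $E(P_1)+E(P_2)=(13+4+1)+13=31$. On the other hand, user $1$ can download the file and multicast it at rate $1$ to users $2$ and $3$. So $E(\mathcal{N})\leq13+8+2+6=29$, and \eqref{eq:goal} fails for $\mathbf{S}=\{\mathcal{N}\}$.
\end{example}

Here a receiver in the sender's own cluster spends less than $\rho$. The same prices handle such networks, provided that Condition 1) is tightened.

\begin{proposition}
Replace (A2) by the following assumption: in a multicast from $P_k$ with a receiver outside $P_k$, the sender spends at least $\tau$ per bit, each receiver outside $P_k$ at least $\rho$, and each receiver in $P_k$ at least $r_k$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:core} remain true if $\tau$ is replaced by $\tau-\max_k t_k$ in Condition 1).
\end{proposition}
\begin{IEEEproof}
Only the last case of Lemma~\ref{lem:price} changes. Let $i\in P_k$, $H=G\cap P_k$ and $F=G\setminus P_k\neq\emptyset$. The first two cases of the lemma give
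\[
p^m(H)\leq s_k+t_k+(|H|-1)r_k.
\]
Choose $h$ members of $F$, with $1\leq h\leq n-1$, that include all its heads. The modified Condition 1) with $q=h+1$ implies $h\,s_{\max}\leq\tau-t_k+h\rho$. So
\[
p^m(F)\leq h\,s_{\max}+(|F|-h)\rho\leq\tau-t_k+|F|\rho.
\]
Adding, $p^m(G)\leq s_k+\tau+(|H|-1)r_k+|F|\rho\leq e(i,G)$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}
We derived the cluster stability theorem of~\cite{ASK} from one inequality, which says that no delivery costs less than the prices of the users involved. The argument needs symmetric clusters, the three energy conditions, and two assumptions already used in the original proof: sufficient budgets and a lower bound on the cost of inter-cluster multicasts. We showed that the latter cannot be omitted. Under these hypotheses, the prices also give stable payoffs in both relaying models.

\begin{thebibliography}{9}
\bibitem{ASK}
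Aditya MVS, C.~Shrivastava and G.~S. Kasbekar, ``Coalitional game framework for content distribution using device-to-device communication,'' arXiv:1912.06975, 2019.

\bibitem{AR}
K.~R. Apt and T.~Radzik, ``Stable partitions in coalitional games,'' arXiv:cs/0605132, 2006.

\bibitem{Yadav}
A.~Yadav, A.~Agarwal, A.~Kumar, T.~S. Muratkar and G.~S. Kasbekar, ``Coalitional game framework for multicast in wireless networks,'' arXiv:2512.02347, 2025.

\bibitem{Shapley}
L.~S. Shapley, ``Cores of convex games,'' \emph{International Journal of Game Theory}, vol.~1, pp.~11--26, 1971.

\bibitem{AD}
R.~J. Aumann and J.~H. Dr\`eze, ``Cooperative games with coalition structures,'' \emph{International Journal of Game Theory}, vol.~3, pp.~217--237, 1974.
\end{thebibliography}

\end{document}
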